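# How many levels of a hierarchical clustering can be nearly optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical clustering cannot always be optimal on all of its levels. Cai et al. therefore keep only selected levels. With an exact clustering subroutine they obtain ratio 5 for k-median, 34 for k-means and 4α³+α in α-relaxed metric spaces. In this paper, we determine how far level selection can go. For k-median in general metrics and for Euclidean k-means in unrestricted dimension, the fraction of levels on which one hierarchy can be (1+ε)-optimal is Θ(ε/log(1/ε)) in the worst case. Relaxing the triangle inequality changes the answer sharply: for every fixed α>1 and every sufficiently small fixed ε>0, the worst-case number of such levels on n points is Θ(log n). We also study covering all levels with q hierarchies. For z-th powers of general metrics, the best ratio is 1+(z+o(1))(ln q)/q. In α-relaxed metric spaces, it tends to α as q grows.

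## 1. Introduction

Hierarchical clustering describes a data set at every granularity at once, by nested partitions into k = n, …, 1 clusters. Nesting has a cost. Consider k-means on the 1-dimensional data {0, 3, 5, 8}. The optimal 3-clustering joins 3 and 5, while the optimal 2-clustering separates them.

Cai et al. [3] proposed to build only some of the levels. Given a β-approximate k-clustering algorithm in an α-relaxed metric space, their framework has ratio 4α³β+α on the intermediate levels that it selects. This leaves two questions. How small can the ratio on selected levels be? And how many levels must be given up for it?

Call a level *γ-good* if its cost is at most γ times the optimum for its number of clusters. Our contributions are as follows.

- For metric k-median and Euclidean k-means, Ω(εn/log(1/ε)) levels can always be (1+ε)-good (Corollary 1). We construct unweighted, high-dimensional data sets on which no hierarchy has more than O(εn/log(1/ε)) such levels (Theorem 3).
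- For fixed α>1 and sufficiently small fixed ε, we construct α-relaxed data sets with only O(log n) such levels in any hierarchy. We prove that Ω(log n) are always attainable (Theorems 4 and 5).
- For covering all levels with many hierarchies, we find the sharp leading constant for powers of general metrics, and the limiting ratio α for relaxed metrics (Theorems 1 and 2).

The impossibility results hold for all hierarchies, regardless of running time.

Section 2 reviews related work and Section 3 fixes the definitions. Section 4 gives a general construction and its limits. Section 5 studies k-median and k-means, Section 6 treats relaxed metrics, and Section 7 concludes.

## 2. Related work

Among the guarantees that hold on all levels, Dasgupta and Long [5] gave a constant ratio for k-center, and Plaxton [12] gave one for k-median. Lin et al. [10] improved the latter to 20.71 with an exact subroutine, and Dai [4] to 16. Großwendt [7] studied k-means. In ultrametrics, all levels can be optimal [6].

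Among the lower bounds, Arutyunova and Röglin [1] determined the best all-level ratios for k-center, radius and diameter. For k-median, Nikoleit et al. [11] proved a lower bound equal to the golden ratio. Such results show that one level must be bad. We know of no earlier bound showing that almost all levels must be bad.

Our question resembles the metric Ramsey problem of Bartal et al. [2], which discards points where we discard levels. Lemma 1 and Theorem 1 adapt the nesting and geometric scaling method of [10]; they serve as the benchmark for the other theorems. The prices in Sections 5 and 6 are Lagrange multipliers, as in Jain and Vazirani [9]. The count of net points in Lemma 5 is in the spirit of compressed net-trees [8].

## 3. Preliminaries

A distance d on a space X is an *α-relaxed metric* if it is symmetric, vanishes exactly on equal points, and satisfies d(x,y) ≤ α(d(x,w)+d(w,y)). In particular,

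$$d_0\le d\le \alpha d_0 \text{ for an ultrametric } d_0 \quad\Longrightarrow\quad d \text{ is } \alpha\text{-relaxed}. \tag{1}$$

A data set D ⊆ X consists of n distinct, unweighted points. The cost of a cluster S ⊆ D is

$$C(S)=\min_{c\in X}\sum_{x\in S}d(x,c),$$

and we assume that the minimum is attained. The cost C(P) of a partition is the sum over its clusters. Splitting a cluster never increases it. OPT_k is the least cost of a partition into k clusters. For k-median, d is a metric. For k-means, X is a Euclidean space and d is the squared distance.

A *hierarchy* is a sequence H_n, …, H_1 of partitions in which H_k has k clusters and H_{k+1} refines H_k. Every chain of nested partitions extends to a hierarchy. Level k is *γ-good* if C(H_k) ≤ γ·OPT_k.

Centers are chosen freely on each level, and two clusters may share one. Our impossibility results therefore also apply to models that restrict the centers, such as those of [10, 12]. We write [m] for {1, …, m}.

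## 4. A general framework and its limits

In this section, we cover all levels with q hierarchies and show that the resulting ratio is asymptotically optimal. The first lemma bounds the cost of moving a whole cluster to one center.

**Lemma 1.** *For every cluster S and finite nonempty center set A, some a ∈ A satisfies*

$$\sum_{x\in S}d(x,a)\le\alpha\sum_{x\in S}d(x,A)+2\alpha^2C(S).$$

*If d = ρ^z for a metric ρ and z ≥ 1, some a ∈ A satisfies*

$$\Big(\sum_{x\in S}d(x,a)\Big)^{1/z}\le\Big(\sum_{x\in S}d(x,A)\Big)^{1/z}+2C(S)^{1/z}.$$

**Proof.** Let p be an optimal center of S. Draw x and y independently and uniformly from S, and let a(y) ∈ A be nearest to y. Then

$$d(x,a(y))\le\alpha^2d(x,p)+\alpha^2d(p,y)+\alpha d(y,A).$$

Take expectations and fix the best y. For the second claim, apply Minkowski's inequality to ρ(x,a(y)) ≤ ρ(x,p)+ρ(p,y)+ρ(y,A). □

To treat both cases together, let ‖·‖ denote the cost in the first case and its z-th root in the second. Put (κ₁,κ₂) = (α,2α²) or (1,2), respectively. Move each cluster of a partition P to its best center in A. Summing Lemma 1 over the clusters, with Minkowski's inequality in the second case, gives a coarsening P′ with

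$$|P'|\le|A|,\qquad \|P'\|\le\kappa_1\|A\|+\kappa_2\|P\|. \tag{2}$$

**Algorithm 1.** Covering hierarchies (data set D, integer q ≥ 1, center sets A_k with |A_k| ≤ k)

1. Set θ = (κ₂(q+1))^{1/q}.
2. Give each level k<n the index j for which θ^{j−1} < ‖A_k‖ ≤ θ^j. Let k_j be the least level with index j.
3. For each residue modulo q, start from singletons and visit the indices of that residue that occur, in increasing order. At index j, apply (2) with A_{k_j} to obtain P_j.
4. Extend each of the q chains to a hierarchy.

Unlike the framework of [3], this algorithm uses center sets computed on the original data.

**Theorem 1.** *Given β-approximate sets A_k, Algorithm 1 runs in polynomial time, and every level is γβ-good in one of its q hierarchies. In an α-relaxed metric space,*

$$\gamma=\alpha(1+1/q)\big(2\alpha^2(q+1)\big)^{1/q}.$$

*For the z-th power of a metric,* $\gamma=\big((1+1/q)(2q+2)^{1/q}\big)^z$.

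**Proof.** Consecutive indices in a chain differ by at least q. By (2) and induction,

$$\|P_j\|\le\kappa_1\theta^j+\kappa_2\kappa_1(1+1/q)\theta^{j-q}=\kappa_1(1+1/q)\theta^j.$$

If level k has index j, then k ≥ k_j ≥ |P_j|, so H_k refines P_j in the corresponding hierarchy. Hence ‖H_k‖ ≤ κ₁(1+1/q)θ‖A_k‖. At most n indices occur. □

For k-median with β=1, two hierarchies already give ratio below 3.68 on every level. Since one of the q hierarchies serves at least n/q levels, we also have the following.

**Corollary 1.** *For the z-th power of a metric, with z fixed and ε→0, some hierarchy has at least (1−o(1))εn/(z ln(1/ε)) levels that are (1+ε)-good. For fixed α and ε>0, every α-relaxed data set has a hierarchy with Ω(n) levels that are (1+ε)α-good.*

The next theorem shows that neither the constant z nor the factor α in Theorem 1 can be improved.

**Theorem 2.** *(a) Fix z ≥ 1. As q→∞, there are data sets under the z-th power of a metric on which covering all levels with q hierarchies requires ratio at least 1+(z−o(1))(ln q)/q.*

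*(b) For every q and 1 ≤ γ < α, there is an α-relaxed data set on which no q hierarchies make every level γ-good.*

**Proof.** Fix θ>1 and 0<δ<1/3. Choose integers m_l ≥ m_1⋯m_{l−1}/δ for l ∈ [q+1], and let X = D = [m_1]×⋯×[m_{q+1}].

For (a), put $d(x,y)=(\sum_{l:x_l\ne y_l}\theta^l)^z$. For (b), let l be the last coordinate in which x and y differ. Put d(x,y) = θ^l if it is the only one, and αθ^l otherwise. This is α-relaxed by (1).

Let u_l be the distance between points that differ only in coordinate l, and put k_l = n/m_l. The lines in direction l show that OPT_{k_l} ≤ nu_l. For i<j, points that differ both in a coordinate of [i,j) and in a coordinate ≥ j are at distance at least u_{ij}. Here u_{ij} = (θ^i+θ^j)^z in (a) and u_{ij} = αθ^j in (b).

If q hierarchies make all levels γ-good, one of them is γ-good at two levels k_i and k_j with i<j. Let a(x) and b(x) be the centers of x at these two levels. Both are constant on each cluster of H_{k_i}. Discard x if it agrees

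- with a(x) in all coordinates ≥ i, or
- with b(x) in all coordinates ≥ j, or
- with b(x) in [i,j) and with a(x) in all coordinates ≥ j.

The first and third rules each discard at most k_i m_1⋯m_{i−1} ≤ δn points. The second likewise discards at most δn.

Let p be the fraction of remaining points that agree with a(x) in all coordinates ≥ j. These pay at least u_i at level k_i and u_{ij} at level k_j. The others pay at least u_j at both. With γ′ = γ/(1−3δ), we get

$$pu_i+(1-p)u_j\le\gamma'u_i,\qquad pu_{ij}+(1-p)u_j\le\gamma'u_j.$$

Eliminating p gives

$$\frac1{\gamma'-1}\le\frac1{u_j/u_i-1}+\frac1{u_{ij}/u_j-1}.$$

In (b), the right side is at most 1/(θ−1)+1/(α−1). This contradicts γ<α when θ is large and δ is small. In (a), it is at most 1/(z ln θ)+θ^q. Taking θ^q = q/ln²q and δ = q^{−2} proves the claim. □

## 5. Two case studies

Theorem 2 involves only q+1 levels of a huge data set, so it does not limit the fraction of good levels. For that purpose, almost every level must take part in a conflict. Heavy points cannot be simulated by many nearby copies, because the copies create easy levels.

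We use many copies of a geometric progression, whose best partition shifts by one position whenever a center is removed. This creates conflicts between nearby levels. A small perturbation creates conflicts between distant ones.

Let (z,λ,ℓ) = (1, 5/3, 3) for k-median and (2, 2, 2) for k-means. Let 0<ε≤1/2, n ≥ 10ε^{−5} and T = ⌈ε^{−2}⌉. Write n = NT+G with T ≤ G < 2T. Then N ≥ T/ε.

Let e_1, …, e_N, w_1, …, w_G be the standard basis of ℝ^{N+G}, and let η>0 be a small absolute constant. The data set consists of

$$p_{a,i}=\lambda^i(e_a+\eta w_i)\quad(a\in[N],\ i\in[T]),\qquad g_i=\eta\lambda^iw_i\quad(i\in[G]).$$

We call {p_{a,i} : i ∈ [T]} the a-th *ray*, and the g_i *hubs*. For k-median, X = D with the ℓ₁ distance. For k-means, X = ℝ^{N+G}.

For S ⊆ [T], let c(S) = C({p_{a,i} : i ∈ S}), which does not depend on a. Also put

$$c_0(S)=\min_{y\in\mathbb R}\sum_{i\in S}|\lambda^i-y|^z,\qquad t(S)=\min_{y\in\mathbb R^{N+G}}\sum_{i\in S}\|g_i-y\|_z^z,\qquad m(S)=t(S)+\sum_{i\in S}\lambda^{zi}.$$

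Projection onto e_a shows that c(S) ≥ c₀(S). If |S| ≥ 2, then t(S) ≥ η^zλ^{zi}/2 for every i ∈ S.

The first lemma says that a center is useful to only one ray.

**Lemma 2.** *Let a cluster Q meet the rays in index sets S_1, …, S_N, not all empty. For some a with S_a ≠ ∅,*

$$C(Q)\ge c(S_a)+\sum_{b\ne a}m(S_b).$$

**Proof.** For k-median, the center has at most one nonzero e-coordinate. Choose a to be that ray if Q meets it, and any ray that Q meets otherwise. Every other ray b pays at least m(S_b).

For k-means, first delete the hubs from Q. The w-coordinates contribute at least ∑_b t(S_b). With $\sigma_b=\sum_{i\in S_b}\lambda^i$, the e-coordinates contribute

$$\sum_b\sum_{i\in S_b}\lambda^{2i}-\frac{\sum_b\sigma_b^2}{\sum_b|S_b|}.$$

The fraction is at most the largest σ_a²/|S_a| over nonempty S_a. Choose this a, and use c = c₀+t. □

A k-clustering thus induces a partition of [T] on each ray. Call the parts chosen by Lemma 2 *open* and the others *closed*. There are at most k open parts in total. The clustering costs at least the sum of c over the open parts and m over the closed parts.

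For 1 ≤ j ≤ T−ℓ, let B_j = {j, …, j+ℓ−1} and K_j = T−j−ℓ+2, and define B_{j+1} likewise. *Phase j* consists of the levels

$$k=G+NK_j-s,\qquad 0\le s<N.$$

Within phase j, put u = λ^{zj}. We give a center the price f = u+c(B_{j+1})−c(B_j), and index i the price

$$v_i=\begin{cases}\lambda^{zi},& i\le j,\\ c(B_{j+1})/(\ell-1),& j<i<j+\ell,\\ f,& i\ge j+\ell.\end{cases}$$

Write $v(S)=\sum_{i\in S}v_i$. The *slack* of an open part is f+c(S)−v(S), and that of a closed part is m(S)−v(S). The following parts are *standard*:

- the open parts B_j, B_{j+1} and {i} with i ≥ j+ℓ, which have slack 0;
- the closed parts S ⊆ [j], which have slack t(S).

Let |S|₊ be the number of indices in S greater than j.

**Lemma 3.** *There are absolute constants η, μ>0 such that, in every phase, f = Θ(u) and every nonstandard part has slack at least μu(1+|S|₊).*

It suffices to prove the lemma with c₀ in place of c, also in the prices, and with t=0. Indeed, c ≥ c₀ everywhere, and c ≤ c₀+O(ηu) on B_j and B_{j+1}. Restoring c changes f and each v_i with i>j by O(ηu), and leaves the other prices fixed. A slack therefore drops by at most O(ηu)(1+|S|₊). The next two subsections check these one-dimensional statements.

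### 5.1. k-Median clustering

Rescale so that λ^j = 27. The points lie in the progression …, 16.2, 27, 45, 75, 125, 208⅓, …, and f = 59. The prices are v(x) = x for x ≤ 27, v(45) = v(75) = 40, and v(x) = 59 for x ≥ 125. A closed part has slack at least 5|S|₊.

For an open part S, choose a median y ∈ S, and call v(x)−|x−y| the *gain* of x. The slack is 59 minus the total gain of S. The positive gains are as follows.

| Median y | Points with positive gain | Sum of positive gains |
|---|---|---|
| y ≥ 125 | y | 59 |
| 75 | 45, 75, 125 | 10+40+9 = 59 |
| 45 | 27, 45, 75 | 9+40+10 = 59 |
| 27 | 16.2, 27, 45 | 5.4+27+22 = 54.4 |
| 27(3/5)^i, i ≥ 1 | only points in [3y/5, 45] | at most y/5+(i+2)y < 52 |

In the first three rows, the listed set is standard and every gain has absolute value at least 9. Hence every nonstandard open part has slack at least 4. In every row, all but at most three points above 27 have gain at most −8. The slack is therefore also at least 8(|S|₊−3). Together these bounds give slack at least 1+|S|₊.

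### 5.2. k-Means clustering

Rescale so that λ^j = 1. The points are powers of two, and f = 5/2. The prices are v(x) = x² for x ≤ 1, v(2) = 2, and v(x) = 5/2 for x ≥ 4. A closed part has slack at least 2|S|₊.

Let S be a nonstandard open part with largest point M.

- If M ≤ 1, then v(S) ≤ 4/3, so the slack exceeds 1.
- If M ≥ 8, then |S| ≥ 2 and c₀(S) ≥ M²/8. The slack is at least M²/8+5/3−(5/2)log₂M ≥ (1+log₂M)/2, and |S|₊ ≤ log₂M.
- If M ∈ {2,4}, put S′ = S∩{1,2,4}, so that v(S∖S′) ≤ 1/3. The sets {2}, {1,4} and {1,2,4} have slacks 1/2, 7/2 and 5/3. Otherwise S′ is standard and has mean at least 3/2. Then S contains a point at most 1/2, which raises c₀ by at least 1/2. In either case S has slack at least 1/6, and |S|₊ ≤ 2.

This completes the proof of Lemma 3. □

### 5.3. Counting the good levels

The next lemma describes every good level. All implied constants are absolute.

**Lemma 4.** *If level k = G+NK_j−s of phase j is (1+ε)-good, its total slack is O(εNu). At least N−s−O(εN) rays have the part B_j, and at least s−O(εN) rays have the part B_{j+1}.*

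**Proof.** We first build a reference solution. Use B_{j+1} on s rays and B_j on the others. Keep the points above the block as singletons, and attach each p_{a,i} below it to g_i. This gives k clusters, G of which contain a hub. Hence

$$\mathrm{OPT}_k\le Nv([T])-f(k-G),\qquad \mathrm{OPT}_k=O(Nu).$$

Suppose that H_k has K open parts and total slack W. By Lemma 2, C(H_k) ≥ W+Nv([T])−fK. Therefore

$$W+f(k-K)\le\varepsilon\,\mathrm{OPT}_k+fG=O(\varepsilon Nu).$$

Both terms on the left are nonnegative. So k−K = O(εN), and by Lemma 3 the sum of 1+|S|₊ over all nonstandard parts is O(εN).

On a ray with only standard parts, index j+1 lies in B_j or in B_{j+1}. The ray then has K_j or K_j−1 open parts, respectively. On any other ray, the number of open parts differs from K_j by at most the sum of 1+|S|₊ over its nonstandard parts.

Let y rays have only standard parts and use B_{j+1}. Then K = NK_j−y ± O(εN), so y = s ± O(εN). All but O(εN) of the remaining rays use B_j. □

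**Theorem 3.** *Let 0<ε≤1/2 and n ≥ 10ε^{−5}. For metric k-median, and for Euclidean k-means in unrestricted dimension, there is an n-point data set on which every hierarchy has O(εn/log(1/ε)) levels that are (1+ε)-good.*

**Proof.** We may assume that ε is below a small absolute constant.

Take two good levels in phase j, with s<s′. No ray can have the part B_j at the finer level and B_{j+1} at the coarser one, since this would separate j from j+1. By Lemma 4, (N−s)+s′−O(εN) ≤ N. Thus each phase has O(εN) good levels.

Now take good levels in phases j and j′ ≥ j+3. At the finer level, at least N/2 rays have two of the indices j, j+1, j+2 in one part. At the coarser level, the part containing them is nonstandard or closed, because both indices are below j′. Its slack is therefore Ω(λ^{zj}). Lemma 4 gives Nλ^{zj} = O(εNλ^{zj′}), so j′−j = Ω(log(1/ε)).

Consequently, only O(T/log(1/ε)) phases contain a good level. Finally, just ℓN+G = O(ε²n) levels belong to no phase. □

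Table 1 compares the resulting bounds with [3], for an exact subroutine. Its last row is proved in the next section.

**Table 1.** Ratios and worst-case numbers of good levels, for large n.

| Problem | Ratio in [3] | Ratio here | Good levels |
|---|---|---|---|
| Metric k-median | 5 | 1+ε | Θ(εn/log(1/ε)) |
| Euclidean k-means | 34 | 1+ε | Θ(εn/log(1/ε)) |
| α-relaxed, fixed α and ε | 4α³+α | (1+ε)α | Θ(n) |
| α-relaxed, fixed α>1 and small ε | 4α³+α | 1+ε | Θ(log n) |

## 6. Counting levels in relaxed metric spaces

When α>1, two almost coincident points can prefer different centers by a factor α. A cheap merge can then do damage at a much larger scale. We use this to lengthen the conflicts, and then show that they cannot be made longer still.

### 6.1. A data set with few good levels

**Theorem 4.** *For every α>1 there is ε₀>0 such that, for every n ≥ 4, some n-point α-relaxed data set has only O_α(log n) levels that are (1+ε₀)-good in any hierarchy.*

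**Proof.** Put ν = min{1/2, (α−1)/8}. Choose an even N with (N/2−8)ν > 4, and set ε₀ = 1/(4N) and θ = 2^{1/N}. Define

$$\sigma_i=\theta^i,\qquad\tau_i=\theta^{2i},\qquad R_i=(\sigma_i+\tau_i)/2.$$

The space X = D has M pairs {b_i, b_i′} and two or three hubs, according to the parity of n. Two of the hubs are named g and g′. The distances are:

- 1 between hubs, and σ_i within pair i;
- d(b_i,g) = d(b_i′,g′) = R_i, and αR_i in all other cases between pair i and a hub;
- α·max{R_i,R_j} between different pairs i and j.

Omitting the factors α gives an ultrametric, so (1) applies.

Consider level k = n−t with 1 ≤ t ≤ 2M. Let f = θ^s be the t-th smallest of the 2M numbers σ_i, τ_i, and call s the *exponent* of the level. At most two levels share an exponent.

Let L_i be the distance paid by the two points of pair i, plus f for each cluster centered in that pair. Then C(H_k)+fk ≥ ∑L_i. Counting the clusters centered in the pair gives

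$$L_i\ge L_i^*:=\min\{2f,\ f+\sigma_i,\ 2R_i\}=\min\{f,\sigma_i\}+\min\{f,\tau_i\}.$$

For a reference solution, select the t smallest numbers. Merge pair i if only σ_i is selected. Attach its points to g and g′ if τ_i is selected too. This gives k clusters of total cost at most 2f/(1−1/θ) ≤ 4Nf. It also shows that OPT_k+fk ≤ ∑L_i^*+3f. A good level therefore satisfies

$$\sum_i(L_i-L_i^*)\le4f. \tag{3}$$

If (s+N)/2 ≤ i ≤ s−N, then σ_i ≤ f/2 and R_i ≥ f. Separating such a pair gives L_i ≥ 2f ≥ L_i^*+f/2. By (3), a good level of exponent s separates at most eight of these pairs.

Suppose that another good level has price f′ = θ^{s′}, with s+3N ≤ s′ ≤ 2s−N. At least N/2 indices satisfy s′−2N ≤ 2i ≤ s′−N, and all lie in the preceding range. So at least N/2−8 of these pairs are together at this coarser level. For each, f′/4 ≤ τ_i ≤ f′/2 and

$$L_i-L_i^*\ge\min\{f'+\sigma_i,\ (1+\alpha)R_i\}-2R_i\ge\nu f'.$$

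This contradicts (3).

Apply this to the least good exponent in an interval [2^h, 2^{h+1}). The interval then contains at most 4N good exponents. All exponents are at most n, and at most three levels have no exponent. Hence there are O(N log n) good levels. □

### 6.2. A matching guarantee

Fix any α-relaxed data set. Write o_t = OPT_{n−t} and f_t = o_t−o_{t−1}. For each t ≥ 1, fix an optimal partition into n−t clusters, with optimal centers. Let d_t(x) be the distance from x to its center, which is a nearest center by optimality.

Opening one more center at any p ∈ D shows that

$$\sum_{y\in D}\max\{0,\ d_t(y)-d(y,p)\}\le f_t. \tag{4}$$

In particular, d_t(x) ≤ f_t. At most 2t points lie in nonsingleton clusters, so 0 < o_t ≤ 2tf_t. Thus o_{t−1} ≤ (1−1/(2t))o_t, and

$$o_t\le o_{t'}\sqrt{(t+1)/(t'+1)}\qquad(t<t'). \tag{5}$$

The key lemma says that a small set of points cannot carry a noticeable share of the optimal cost on many levels.

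**Lemma 5.** *For every α ≥ 1 and 0<δ<1, there is an integer M = M(α,δ) such that, for every U ⊆ D, at most M|U| values of t satisfy* $\sum_{x\in U}d_t(x)>\delta o_t$.

**Proof.** Put K = ⌈4α/δ⌉. We may assume 0 < K|U| < n. Process the points x ∈ U in any order, giving each the set N_x of its K nearest data points that have not yet been given out. Let r_x be the largest distance from x to a point of N_x, and let V = U ∪ ⋃N_x. Then |V| ≤ (K+1)|U|, and d(x,y) ≥ r_x for all y ∈ D∖V.

*A list independent of t.* For each r ∈ 2^ℤ, choose a maximal set V_r ⊆ V with pairwise distances greater than r, so that V_{2r} ⊆ V_r. Partition V into cells Z(p,r), for p ∈ V_r, such that Z(p,r) contains p and lies within distance r of it. Call (p,r) *active* if another point of V_r, its partner, is within distance 18α⁵r of p.

Let Γ be the least power of two that is at least 36α⁶. If (p,r) is active and p ∈ V_{Γr}, its partner lies outside V_{Γr}, and no two such points p share a partner. Scale r therefore has at most 2|V_r∖V_{Γr}| active pairs. Over all scales there are at most 2|V|log₂Γ.

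List the numbers r_x/(2α) for x ∈ U, and the numbers r|Z(p,r)| for active (p,r), in the order s_1 ≤ ⋯ ≤ s_m. Then m = O_{α,δ}(|U|). We claim that, for every t,

$$\sum_{x\in U}d_t(x)\le\frac\delta2\,o_t+32\alpha^3\sum_{i:\,s_i\le f_t}s_i. \tag{6}$$

Each x ∈ U falls under one of three cases.

*Case 1: d_t(x) ≥ 2αr_x.* Every y ∈ N_x has d_t(y) ≥ d_t(x)/α−r_x ≥ d_t(x)/(2α). The sets N_x are disjoint, so these x contribute at most 2αo_t/K ≤ δo_t/2.

*Case 2: d_t(x) < 2αr_x, and the cluster of x contains some y ∉ V.* Then r_x ≤ d(x,y) ≤ 2αf_t. The entry r_x/(2α) is thus at most f_t, and d_t(x) is at most 4α² times this entry.

*Case 3: the cluster S of x lies in V.* We bound the whole cost of such clusters. Let x₀ ∈ S be nearest to the center of S, so that d(y,x₀) ≤ 2αd_t(y) for all y ∈ S. Call y *remote* if d(y,x₀) > d_t(y)/2. Using x₀ as a center gives

$$C(S)\le\sum_{y\in S}d(y,x_0)\le\frac{C(S)}2+2\alpha\sum_{y\text{ remote}}d_t(y).$$

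Hence C(S) is at most 4α times the cost of its remote points.

For a remote y, choose r ∈ 2^ℤ with 4α²r ≤ d_t(y) < 8α²r. Let y ∈ Z(p,r) and x₀ ∈ Z(p′,r). Since d(y,x₀) > 2αr, we have p ≠ p′. Also,

$$d(p,p')\le\alpha r+\alpha^2(16\alpha^3r+r)\le18\alpha^5r,$$

so (p,r) is active. Every y′ ∈ Z(p,r) satisfies d_t(y′) ≥ d_t(y)/α−2αr ≥ 2r. By (4), r|Z(p,r)| ≤ f_t. The remote points associated with (p,r) cost at most 8α²r|Z(p,r)| in total. This proves (6).

*Counting the values of t.* Put κ = δ/(64α³). Let F be the piecewise linear function with F(s_1+⋯+s_i) = i for 0 ≤ i ≤ m, extended by the constant m.

If t satisfies the inequality in the lemma, then (6) gives $\kappa o_t\le\sum_{s_i\le f_t}s_i$. The slope of F on [0, κo_t] is therefore at least 1/f_t, and

$$F(\kappa o_t)-F(\kappa o_{t-1})\ge\kappa.$$

The sequence F(κo_t) is nondecreasing and lies in [0,m]. So there are at most m/κ such values of t. □

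**Theorem 5.** *For fixed α ≥ 1 and 0<ε≤1, every n-point α-relaxed data set has a hierarchy with Ω(log n) levels that are (1+ε)-good.*

**Proof.** Take M from Lemma 5 with δ = ε/(2α), and put B = ⌈64α⁴/ε²⌉. Suppose that P has n−t clusters and cost at most (1+ε)o_t. Initially t=0 and P consists of singletons.

Let U be the union of the nonsingleton clusters of P, so |U| ≤ 2t. If (B+2M+1)(t+1) ≤ n, Lemma 5 gives an integer t′ ∈ [B(t+1), B(t+1)+2Mt] with $\sum_{x\in U}d_{t'}(x)\le\delta o_{t'}$.

Move each cluster of P to its best center in the optimal solution for t′. A singleton x pays d_{t′}(x). By Lemma 1 and (5), the total cost is at most

$$o_{t'}+\alpha\delta\,o_{t'}+4\alpha^2o_t\le(1+\varepsilon)o_{t'}.$$

If necessary, undo some of the new merges to obtain exactly n−t′ clusters.

Each step multiplies t+1 by at most B+2M+1. We therefore obtain a chain of Ω(log n) good partitions, which extends to a hierarchy. □

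## 7. Conclusion

In this paper, we determined the worst-case number of nearly optimal levels in a hierarchy. It is Θ(εn/log(1/ε)) for metric k-median and Euclidean k-means when n is large. It is Θ(log n) in α-relaxed metric spaces, for fixed α>1 and sufficiently small fixed ε.

Two questions remain open. Our k-median and k-means examples are high-dimensional, and the fraction may be larger in fixed dimension. Also, α is the exact threshold for covering all levels with boundedly many hierarchies, but we have only placed the threshold for making a constant fraction of the levels good between 1+ε₀(α) and α.

## References

[1] A. Arutyunova, H. Röglin, The price of hierarchical clustering, arXiv:2205.01417, 2022.

[2] Y. Bartal, N. Linial, M. Mendel, A. Naor, On metric Ramsey-type phenomena, Ann. Math. 162 (2005).

[3] R. Cai, Z. Zhang, A.K.H. Tung, C. Dai, Z. Hao, A general framework of hierarchical clustering and its applications, Inf. Sci. 272 (2014).

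[4] W. Dai, A 16-competitive algorithm for hierarchical median problem, Sci. China Inf. Sci. 57 (2014).

[5] S. Dasgupta, P.M. Long, Performance guarantees for hierarchical clustering, J. Comput. Syst. Sci. 70 (2005).

[6] A. Draganov et al., Ultrametric cluster hierarchies: I want 'em all!, arXiv:2502.14018, 2025.

[7] A. Großwendt, Theoretical Analysis of Hierarchical Clustering and the Shadow Vertex Algorithm, PhD thesis, University of Bonn, 2020.

[8] S. Har-Peled, M. Mendel, Fast construction of nets in low-dimensional metrics and their applications, SIAM J. Comput. 35 (2006).

[9] K. Jain, V.V. Vazirani, Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation, J. ACM 48 (2001).

[10] G. Lin, C. Nagarajan, R. Rajaraman, D.P. Williamson, A general approach for incremental approximation and hierarchical clustering, SIAM J. Comput. 39 (2010).

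[11] H. Nikoleit, A. Anand, A.M. Naredla, H. Röglin, The art of being difficult: combining human and AI strengths to find adversarial instances for heuristics, arXiv:2601.16849, 2026.

[12] C.G. Plaxton, Approximation algorithms for hierarchical location problems, J. Comput. Syst. Sci. 72 (2006).
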